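\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\cz{\mathbb{C}}
\def\zz{\mathbb{Z}}
\def\qz{\mathbb{Q}}
\def\rz{\mathbb{R}}
\def\fE{\mathbb{E}}
\def\fF{\mathbb{F}}
\def\fK{\mathbb{K}}
\def\fL{\mathbb{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exponential analysis from the minimal number of lattice samples
requires equidistant sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic sum of $n$ complex exponentials in $d$ variables can be recovered
from $(d+1)n$ samples, as many as it has parameters. The scheme of Cuyt and
Lee achieves this by placing $2n$ of the samples equidistantly on a line. We
prove a converse for samples on a lattice, which holds whatever algorithm is
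used. If $(d+1)n$ fixed lattice points determine a generic $n$-term sum, then
at least $2n-C$ of them form a union of at most $C$ parallel arithmetic
progressions, where $C$ depends only on $d$. The same is true when up to $D$
solutions are tolerated, with $C$ depending also on $D$. In fixed dimension
the diameter of such a sampling set therefore grows at least linearly with
$n$. The constraint disappears with one more sample: for $d\ge2$ there are
$(d+1)n+1$ lattice points, no three collinear, that determine a generic sum.
\\

\noindent\textbf{Mathematics Subject Classification (2020):} 42B99, 42A15,
14N07, 11B25.
\end{abstract}

\section{Introduction}

In exponential analysis one has to find the coefficients
$\alpha_j\in\cz^*=\cz\setminus\{0\}$ and the vectors $\phi_j\in\cz^d$ of
$$f(x)=\sum_{j=1}^n\alpha_j\exp(\langle\phi_j,x\rangle)$$
from finitely many values of $f$. We consider samples on the lattice spanned
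by $d$ linearly independent vectors $\delta_1,\ldots,\delta_d$. With
$z_{ji}=\exp(\langle\phi_j,\delta_i\rangle)$ the data are
\begin{equation}
F_s=\sum_{j=1}^n\alpha_jz_j^s,\qquad
z_j^s=z_{j1}^{s_1}\cdots z_{jd}^{s_d},\qquad s\in S\subset\zz^d,
\label{samples}
\end{equation}
and the unknowns are the $\alpha_j$ and the nodes $z_j\in T=(\cz^*)^d$. The
usual Nyquist condition then gives the $\phi_j$. As there are $(d+1)n$
unknowns, at least that many samples are needed.

For $d=1$, Prony's method \cite{Prony} attains this number with $2n$
equidistant samples. Cuyt and Lee \cite{CL} attain it for generic sums in
every dimension. They apply a univariate method to $2n$ equidistant samples on
a line, and add $n$ samples on each of $d-1$ shifted copies of that line. The
shifted samples need not be equidistant. This leaves the question whether the
equidistant part belongs to the method or to the problem. It has a price: the
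sampling set has diameter of order $n$, although $(d+1)n$ lattice points fit
into a cube with side of order $n^{1/d}$.

We show that it belongs to the problem. Call $S\subset\zz^d$ \emph{minimal for
$n$ terms} if $|S|=(d+1)n$ and the samples of a generic $n$-term sum are
shared by only finitely many $n$-term sums. Let $\mu(S)$ be their number. Thus
$\mu(S)=1$ says that $S$ determines a generic sum. An arithmetic progression
is a set $\{s,s+p,\ldots,s+kp\}$. A single point counts as a progression in
every direction.

\begin{theorem}\label{main}
For all $d,D\ge1$ there is a constant $C=C(d,D)$ with the following property.
Let $S\subset\zz^d$ be minimal for $n$ terms, with $\mu(S)\le D$. Then there
is an affine subspace $A\subset\rz^d$ of some dimension $a\ge1$ such that
$$(a+1)n-C\le|S\cap A|\le(a+1)n$$
and $S\cap A$ is a union of at most $C$ parallel arithmetic progressions. In
particular, $S$ contains a progression of length at least $cn$, where
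$c=c(d,D)>0$.
\end{theorem}

So $S$ contains, up to boundedly many points, the full number of samples of an
$a$-dimensional problem, and these lie equidistantly on boundedly many
parallel lines. Nothing is assumed about the shape, density or diameter of
$S$. The conclusion is specific to the minimal number of samples.

\begin{theorem}\label{plusone}
For all $d\ge2$ and $n\ge1$ there is a set of $(d+1)n+1$ points in $\zz^d$, no
three of them collinear, that determines a generic $n$-term sum.
\end{theorem}

We now describe the related work. In the Prony literature one finds sufficient
sampling sets, such as the grids of \cite{KPRO}, the hyperbolic crosses of
\cite{Sauer}, and the sets of size $O(n\log^{d-1}n)$ of \cite{DKP}, which
determine every sum with nodes on the unit torus. That one random measurement
beyond the parameter count identifies a fixed signal is known for analytic
models with continuously distributed measurements, see \cite{APSS}.
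Theorem~\ref{plusone} is an easy lattice counterpart, included for contrast.

The results closest to Theorem~\ref{main} come from algebraic geometry, where
$\mu(S)=1$ means that the toric variety of $S$ is generically identifiable.
When $S$ consists of the lattice points of a dilated standard simplex, this is
the classical question of uniqueness in Waring's problem for forms. It was
settled by Mella \cite{Mella} and by Galuppi and Mella \cite{GM}. Ciliberto
and Russo \cite{CR} treat rational normal scrolls and smooth linearly normal
surfaces, and Cox and Sidman \cite{CS} treat $n=2$ for smooth toric varieties.
Angelini, Galuppi, Mella and Ottaviani \cite{AGMO} pose the question for
vectors of forms and answer it for pairs of ternary forms of consecutive
degrees. Above the minimal number of samples, uniqueness is known in wide
generality \cite{COV,MM}. We know of no earlier structure theorem that covers
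arbitrary minimal sets in arbitrary dimension.

The proofs of non-uniqueness in \cite{Mella,GM,AGMO} fix $n-1$ terms and study
the projection that remains. We leave a large but bounded number of terms
free. Their nodes are then algebraic functions of the data, of bounded degree.
The key observation is that, on a suitable subset of $S$, the contribution of
one term can be expressed through the first two derivatives of a single
coordinate of the free nodes. This bounds the height of that contribution. A
Wronskian estimate in the spirit of Brownawell and Masser \cite{BM} turns the
bound into information on $S$.

Section 2 reduces Theorem~\ref{main} to a descent step and proves a general
position lemma. Section 3 contains the height bound. Sections 4 and 5 complete
the descent. Section 6 gives examples, the proof of Theorem~\ref{plusone} and
an application to Waring's problem.

\section{Minimal sampling sets}

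Points of $T$ are \emph{generic over} a countable field $\fE\subset\cz$ if all
their coordinates together are algebraically independent over $\fE$. When no
field is named, $\fE=\qz$. For a finite set $R\subset\zz^d$, let $\dim R$ be
the dimension of its affine hull and $\cz[R]$ the space of Laurent polynomials
with exponents in $R$. The support of a space of polynomials is the set of
exponents that occur in it.

Put $\theta_i=z_i\partial/\partial z_i$, so that $\ell(\theta)z^s=\ell(s)z^s$
for every affine function $\ell$. A polynomial $P$ is \emph{singular} at
$z\in T$ if $(\ell(\theta)P)(z)=0$ for all affine $\ell$. Given
$0\ne p\in\zz^d$, we call $P$ \emph{flat} at $z$ if this holds for all
$p$-invariant $\ell$, meaning $\ell(s+p)=\ell(s)$. Equivalently, $P(z)=0$ and
$(\theta P)(z)$ is a multiple of $p$. On $\cz[R]$, singularity at a point
amounts to $\dim R+1$ independent linear conditions. Flatness amounts to
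$\dim R$ conditions if $p$ is parallel to the affine hull of $R$.

Let $\sigma_n:(\cz^*\times T)^n\to\cz^S$ be the map \eqref{samples}. A set of
$(d+1)n$ points is minimal exactly when $\sigma_n$ is dominant, and then
$\sigma_n$ has degree $n!\,\mu(S)$. The annihilator of the image of its
differential consists of the polynomials that are singular at all nodes. So
for minimal $S$,
\begin{equation}
\text{no nonzero $P\in\cz[S]$ is singular at $n$ generic points.}
\label{terr}
\end{equation}
In particular $|R|\le(\dim R+1)n$ for all nonempty $R\subset S$. We call $R$
\emph{$\tau$-tight} if $|R|\ge(\dim R+1)(n-\tau)$.

\begin{proposition}\label{descent}
Given $d,D,\tau,r$, there are $\tau',r',n_0$ with the following property. Let
$S\subset\zz^d$ be minimal for $n\ge n_0$ terms, with $\mu(S)\le D$. Let
$S_0\subset S$ be $\tau$-tight and covered by $r$ translates of a linear
subspace of dimension $e\ge1$. Then $S_0$ has a $\tau'$-tight subset which
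\begin{itemize}
\item[(a)] if $e\ge2$, is covered by $r'$ translates of a subspace of
dimension $e-1$;
\item[(b)] if $e=1$, is a union of at most $r'$ parallel progressions.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
For bounded $n$ it suffices to take $A=\rz^d$ and $C$ large. Otherwise start
with $S_0=S$, $\tau=0$, $r=1$, $e=d$ and apply the proposition $d$ times. Let
$A$ be the affine hull of the resulting tight set. Then $a\ge1$. Since
$|S\cap A|\le(a+1)n$, only boundedly many points of $S\cap A$ lie outside that
set, and we add them as progressions of length one.
\end{proof}

The proposition is proved in Sections 3 to 5. There we repeatedly need to know
that conditions at generic points do not affect a bounded amount of other
data. Fix $p$, and let $\mathcal U_{m,u}(R)$ be the space of polynomials in
$\cz[R]$ that are singular at $m$ points and flat at $u$ further points, all
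generic. Its support does not depend on the choice of these points. The next
proof is a version of the stationarity argument for secant varieties
\cite{Adl,BC}.

\begin{lemma}\label{gp}
Suppose that $\mathcal U_{m+K,u+K}(R)$ has support $R$. Let $\varphi$ be a
linear map on $\cz[R]$ of rank at most $K$, whose matrix has entries in $\fE$.
If $m'\le m$, $u'\le u$ and the points are generic over $\fE$, then
$$\varphi(\mathcal U_{m',u'}(R))=\varphi(\cz[R]).$$
\end{lemma}

\begin{proof}
We may assume $m'=m$ and $u'=u$. Adding points generic over $\fE$, form the
decreasing spaces $W_i=\varphi(\mathcal U_{m+i,u+i}(R))$, $0\le i\le K$. If
the claim fails, then $\dim W_0<K$, so $W_i=W_{i+1}$ for some $i<K$. As a
point of a Grassmannian, $W_{i+1}$ is a rational function of the points,
defined over $\fE$. It is symmetric in the points of each of the two kinds,
and it does not involve the last point of either kind. Hence it is constant.

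Choose $P\in\mathcal U_{m+i+1,u+i+1}(R)$ with support $R$. Dividing all points
coordinatewise by $\gamma\in(\qz^*)^d$ keeps them generic, so
$\varphi(P(\gamma z))\in W_{i+1}$. The polynomials $P(\gamma z)$ span
$\cz[R]$. Thus $W_{i+1}=\varphi(\cz[R])$, a contradiction.
\end{proof}

Both \eqref{terr} and Lemma~\ref{gp} concern ranks of matrices over finitely
generated fields. They remain true when $\cz$ is replaced by a larger field.

\section{Freezing all but a few terms}

We begin the proof of Proposition~\ref{descent}. We may assume that the given
subspace is spanned by the differences of points of $S_0$ that lie in a common
translate. Otherwise (a) already holds, or $e=1$ and $|S_0|\le r$, which is
impossible for large $n$. Let $M$ be the lattice of all integer points of the
subspace. It has rank $e$ and is parallel to the affine hull of $S_0$. Put
\begin{gather*}
\kappa=d(d+1),\qquad\rho=r\kappa,\qquad
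K=r\binom{\rho+d}{d}+\binom{d+2}{2},\\
u=(d+1)(\tau+2K+2),\qquad m=n-u,\qquad N=(d+1)u.
\end{gather*}
From here on, ``bounded'' and $O(\cdot)$ refer to constants that depend only
on $d,D,\tau,r$, and $n$ is large in terms of these.

Fix generic points $z_1,\ldots,z_{m+2}\in T$. Let $\mathcal L\subset\cz[S]$
consist of the polynomials singular at $z_1,\ldots,z_m$. By \eqref{terr} it
has dimension $N$. With a basis $P_1,\ldots,P_N$ and indeterminates $\beta_j$
and $\zeta_j=(\zeta_{j1},\ldots,\zeta_{jd})$, $1\le j\le u$, put
$$X_k=\sum_{j=1}^u\beta_jP_k(\zeta_j),\qquad
\fF=\cz(X_1,\ldots,X_N),\qquad\fL=\cz(\beta_j,\zeta_j:j\le u).$$
The following lemma is a variant of a known property of tangential projections
\cite[Corollary 4.5]{CR}, \cite[Theorem 2.1]{Mella}.

\begin{lemma}\label{freeze}
The $X_k$ are algebraically independent and $[\fL:\fF]\le D\,u!$.
\end{lemma}

\begin{proof}
The map $X=(X_k)$ has nonzero Jacobian by \eqref{terr}. Let its degree be
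$\nu\,u!$. A general value then has $\nu$ preimages $\xi_1,\ldots,\xi_\nu$ up
to the order of the terms, and these are regular points. Let $x_0$ be the
parameter vector of the $m$-term sum with nodes $z_1,\ldots,z_m$ and
coefficients $1$. The map
$$\Psi_\epsilon(q,\xi)=
\frac{\sigma_m(x_0+\epsilon q)-\sigma_m(x_0)}{\epsilon}+\sigma_u(\xi)
\in\cz^S$$
extends holomorphically to $\epsilon=0$. The differential of $\sigma_m$ at
$x_0$ is injective, and its image is the annihilator of $\mathcal L$. Hence
there are $q_i$ such that $\Psi_0$ has the same value at all $(q_i,\xi_i)$,
and $\Psi_0$ is a local isomorphism at each of these points. For small
$\epsilon\ne0$, every vector in some open set therefore has a preimage under
$\Psi_\epsilon$ near each of them. Multiply the coefficients in $\xi$ by
$\epsilon$. For an open set of sample vectors we obtain $\nu$ sums of $n$
terms with those samples. They are different, because their terms with
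coefficients of order $\epsilon$ are different. So $\nu\le\mu(S)\le D$.
\end{proof}

We recall the height on a finite extension of $\fF$, see
\cite[Chapters 2 and 3]{Lang}. A \emph{place} $v$ is a valuation extending the
order of vanishing along an irreducible hypersurface of $\mathbb P^N$. Its
weight $n_v$ is the degree of the hypersurface times the local degree, divided
by the degree of the extension. Then $\sum_vn_vv(f)=0$ for $f\ne0$, and
$$h(f_0:\cdots:f_k)=-\sum_vn_v\min_iv(f_i),\qquad h(f)=h(1:f)$$
do not depend on the field in which they are computed. On $\fF$, $h(f)$ is the
degree of the rational function $f$. Conjugates have the same height. Sums,
products and quotients of $f$ and $g$ have height at most $h(f)+h(g)$.

If $\Pi$ is the minimal polynomial of $f\in\fL$ over $\fF$, its coefficient
vector has height $h(f)\deg\Pi$. Hence $h(f)\ge1/[\fL:\fF]$ for $f\notin\cz$.
The derivations $\partial_k=\partial/\partial X_k$ extend to $\fL$ by
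$\partial_kf=-(\partial_k\Pi)(f)/\Pi'(f)$, so $h(\partial_kf)=O(h(f))$ by
Lemma~\ref{freeze}.

The function $\|q\|=h(\zeta_1^q)=\frac12\sum_vn_v|v(\zeta_1^q)|$ on $M$
extends to a norm on $M\otimes\rz$. Choose a reduced basis $p_1,\ldots,p_e$ of
$M$, that is, one with
\begin{equation}
\Bigl\|\sum_iq_ip_i\Bigr\|\ge\gamma_e\max_i|q_i|\,\|p_i\|
\label{reduced}
\end{equation}
for a constant $\gamma_e>0$ depending only on $e$. An LLL-reduced basis
\cite{LLL} for the John ellipsoid of the norm will do. Order it so that
$\lambda=\|p_e\|$ is the largest of the $\|p_i\|$. We call an element of $\fL$
\emph{small} if its height is $O(\lambda)$. Boundedly many field operations
and derivations $\partial_k$ preserve smallness. In particular, so does
Cramer's rule for systems of bounded size.

From now on flatness refers to $p=p_1$. With $a_0=\dim S_0$,
\begin{align*}
\dim\mathcal U_{m+2+K,u+K}(S_0)
&\ge(a_0+1)(n-\tau)-(a_0+1)(m+2+K)-a_0(u+K)\\
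&=u-(a_0+1)(\tau+2+K)-a_0K>0.
\end{align*}
Let $R\subset S_0$ be the support of this space. Then Lemma~\ref{gp} applies
to $R$, with up to $m+2$ singular points and up to $u$ flat points.

Write $[k]=\{1,\ldots,k\}$. For $I\subset[m+2]$, let $U_I\subset\cz[R]$
consist of the polynomials singular at $z_j$ for all $j\in I$, and put
$U=U_{[m]}\subset\mathcal L$. Lemma~\ref{gp}, applied to the $1$-jet at one of
the points, shows that the conditions at $z_1,\ldots,z_{m+2}$ are independent
on $\cz[R]$. Consequently
\begin{equation}
|R|\ge(\dim R+1)m,\qquad U_{I\cap J}=U_I+U_J.
\label{indep}
\end{equation}
The next lemma is the central step.

\begin{lemma}\label{rigid}
For every $P\in U$ the element $\beta_1P(\zeta_1)$ is small.
\end{lemma}

\begin{proof}
The elements $\zeta_j^p$, $j\le u$, are conjugate over $\fF$ and hence all
small. So the polynomials
$$Q_j=\sum_{k=1}^N(\partial_k\log\zeta_j^p)\,P_k\in\fL\otimes\mathcal L$$
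have small coordinates in the basis $(P_k)$. Substitute
$$\mathrm dX_k=\sum_{l=1}^u\beta_l\Bigl(P_k(\zeta_l)\,\mathrm d\log\beta_l+
\sum_{i=1}^d(\theta_iP_k)(\zeta_l)\,\mathrm d\log\zeta_{li}\Bigr)$$
into $\mathrm d\log\zeta_j^p=\sum_k(\partial_k\log\zeta_j^p)\,\mathrm dX_k$.
This gives
\begin{equation}
Q_j(\zeta_l)=0,\qquad
\beta_l(\theta Q_j)(\zeta_l)=
\begin{cases}p,&l=j,\\0,&l\ne j.\end{cases}
\label{hermite}
\end{equation}
By \eqref{terr}, the $1$-jets at $\zeta_1,\ldots,\zeta_u$ are coordinates on
$\fL\otimes\mathcal L$. So the $Q_j$ span all elements of
$\fL\otimes\mathcal L$ that are flat at these points.

Let derivations of $\fL$ act on the coefficients of polynomials, and let
$\mathcal N$ be the $\fL$-span of all $Q_j$ and $\partial_kQ_j$. These
generators have small coordinates. Differentiating $Q_j(\zeta_1)=0$ and using
\eqref{hermite}, we find
$$\beta_1(\partial_kQ_j)(\zeta_1)=
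\begin{cases}-\partial_k\log\zeta_1^p,&j=1,\\0,&j\ne1.\end{cases}$$
Thus $\beta_1Q(\zeta_1)$ is small for every generator $Q$. By Cramer's rule it
suffices to prove that $U\subset\mathcal N$.

Let $\xi$ be a linear functional on $\fL\otimes\mathcal L$ that vanishes on
$\mathcal N$. Write $\xi(Q)=\sum_l(\ell_l(\theta)Q)(\zeta_l)$ with affine
functions $\ell_l$ over $\fL$. From $\xi(Q_j)=0$ and \eqref{hermite}, every
$\ell_j$ is $p$-invariant. Hence $(\ell_l(\theta)Q_j)(\zeta_l)=0$ for all $j$
and $l$. Apply the derivation $\delta=\zeta_{1i}\partial/\partial\zeta_{1i}$
of $\fL$ to these identities and sum over $l$. Each $\delta\ell_l$ is again
$p$-invariant, and $\delta Q_j\in\mathcal N$. What remains is
\begin{equation}
(\theta_i\ell_1(\theta)Q)(\zeta_1)=0,\qquad i=1,\ldots,d,
\label{second}
\end{equation}
for $Q=Q_j$. So \eqref{second} holds for every $Q\in\fL[R]$ that is singular
at $z_1,\ldots,z_m$ and flat at $\zeta_1,\ldots,\zeta_u$. It involves only the
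$2$-jet of $Q$ at $\zeta_1$. By Lemma~\ref{gp}, it therefore holds for every
$Q\in\fL[R]$ that is flat at $\zeta_1$.

Let $\mathcal A$ be the space of restrictions to $R$ of affine functions, and
$\mathcal A_p$ that of $p$-invariant affine functions. We have shown that the
functions $s_i\ell_1(s)$ belong to $\mathcal A_p$, so
$\ell_1\mathcal A\subset\mathcal A_p\subset\mathcal A$. The indicator function
$\chi$ of $\{s\in R:\ell_1(s)\ne0\}$ is a polynomial in $\ell_1$ without
constant term. Hence $\chi\mathcal A\subset\mathcal A_p$.

By the definition of $R$, some polynomial $\sum c_sz^s$ with support $R$ is
flat at $n$ generic points. The last inclusion shows that
$\sum\chi(s)c_sz^s$ is singular at those points. By \eqref{terr}, $\chi=0$.
So $\ell_1$ vanishes on $R$, and the same argument applies to every $\ell_l$.
Therefore $\xi$ vanishes on $U$, as required.
\end{proof}

\section{Separating the layers}

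The cosets of $M$ divide $R$ into nonempty \emph{layers} $s_i+R_i$ with
$R_i\subset M$. There are at most $r$ of them. We write $r$ for their exact
number and keep the constants of Section 3. Identify $M$ with $\zz^e$ through
the basis $(p_i)$, and put $y_i=z^{p_i}$. A polynomial
$P=\sum_iz^{s_i}P^{(i)}(y)$ in $\cz[R]$ becomes a vector
$(P^{(1)},\ldots,P^{(r)})\in\cz[y^{\pm1}]^r$. Let $\mathcal D_I$ be the span
of the determinants of $r$ vectors from $U_I$. Its exponents lie in the
polytope
$$\Gamma=\operatorname{conv}R_1+\cdots+\operatorname{conv}R_r.$$
For $\omega\in\qz^e$ and $G\in\mathcal D_I$, let $G_\omega$ be the part of $G$
on the face of $\Gamma$ where $\langle\omega,\cdot\rangle$ is minimal. Define
$P^{(i)}_\omega$ in the same way from $\operatorname{conv}R_i$. If $G$ is the
determinant of some vectors $(P^{(i)})_i$, then $G_\omega$ is the determinant
of the vectors $(P^{(i)}_\omega)_i$. We allow $\omega=0$.

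\begin{lemma}\label{mult}
For all $I\subset[m+2]$, $\omega\in\qz^e$ and $y_0\in(\cz^*)^e$, there is
$G\in\mathcal D_I$ such that $G_\omega$ vanishes to order at most $\rho$ at
$y_0$.
\end{lemma}

\begin{proof}
The field $\qz(y_0)$ has transcendence degree at most $e$. So we can delete at
most $e$ indices from $I$ to obtain a set $J$ whose points are generic over
$\qz(y_0)$. The codimension of $U_I$ in $U_J$ is at most $\kappa$.

Call the index $i$ \emph{short} if the $\omega$-face of
$\operatorname{conv}R_i$ contains at most $\kappa$ points of $R_i$, and
\emph{long} otherwise. Let $\varphi(P)$ record $P^{(i)}_\omega$ for short $i$,
and the $\rho$-jet of $P^{(i)}_\omega$ at $y_0$ for long $i$. By
Lemma~\ref{gp}, $\varphi(U_J)=\varphi(\cz[R])$. This space is a direct sum
over the layers, and $\varphi(U_I)$ has codimension at most $\kappa$ in it.

The $\kappa$-jets at $y_0$ of any $\kappa+1$ distinct monomials are linearly
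independent. So for each long $i$ there is $P\in U_I$ such that
$P^{(i)}_\omega$ has order at most $\kappa$ at $y_0$, while all other
components of $\varphi(P)$ vanish. Next apply Lemma~\ref{gp} to $U_I$ and to
the short components of $\varphi$, which are defined over $\qz$. For each
short $i$ it gives $P\in U_I$ such that $P^{(i)}_\omega$ is a monomial, while
the other short components vanish.

Up to terms of order greater than $\rho$ at $y_0$, the $\omega$-parts of these
$r$ vectors form a triangular matrix. Its determinant has order at most
$r\kappa\le\rho$.
\end{proof}

In particular, a general element of $\mathcal D_I$ has Newton polytope
$\Gamma$. Let $g_I\in\cz[y^{\pm1}]$ be the greatest common divisor of
$\mathcal D_I$. Put $g=g_{[m]}$ and $\mathcal D'=\mathcal D_{[m]}/g$, and let
$\Gamma'$ be the Newton polytope of a general element of $\mathcal D'$. Then
$\Gamma$ is the sum of $\Gamma'$ and the Newton polytope of $g$. Since parts
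on faces multiply, Lemma~\ref{mult} also holds for $\mathcal D'$ and the faces
of $\Gamma'$. By the \emph{width} of a set in $\rz^e$ we mean the difference
between its largest and its smallest last coordinate.

\begin{lemma}\label{width}
The width of $\Gamma'$ is at most a constant $C_1=O(1)$.
\end{lemma}

\begin{proof}
Put $\eta=(\zeta_1^{p_1},\ldots,\zeta_1^{p_e})$. The matrix
$(\partial_k\log\eta_l)$ has rank $e$ and small entries. By Cramer's rule
there is a basis $\vartheta_1,\ldots,\vartheta_N$ of the derivations of $\fL$
over $\cz$, with small coefficients in terms of the $\partial_k$, such that
$\vartheta_i\log\eta_l$ equals $1$ for $i=l$ and $0$ otherwise. These
coefficients lie in $\fF(\eta)$. The common kernel of
$\vartheta_{e+1},\ldots,\vartheta_N$ is $\cz(\eta)$, because $\fL$ is purely
transcendental over $\cz(\eta)$.

\emph{Step 1: the height of $\mathcal D'(\eta)$.} Choose
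$H_1,\ldots,H_r\in U$ with nonzero determinant, and put
$f_b=\beta_1H_b(\zeta_1)$. The $f_b$ are small by Lemma~\ref{rigid}. They are
linearly independent over $\cz(\eta)$, since the $\zeta_1^{s_i}$ are. Any
$P\in U$ equals $\sum_bc_b(y)H_b$ with $c_b\in\cz(y)$, and so
\begin{equation}
\beta_1P(\zeta_1)=\sum_{b=1}^rc_b(\eta)f_b.
\label{wron}
\end{equation}
Apply to \eqref{wron} all words of length less than $r$ in
$\vartheta_{e+1},\ldots,\vartheta_N$. This gives a linear system for the
$c_b(\eta)$ with small entries, and the system has rank $r$. Indeed, the span
of its rows grows with the length of the words until it is stable under these
derivations. The reduced echelon basis of a stable span has entries in
$\cz(\eta)$, so a stable span containing $(f_1,\ldots,f_r)$ is all of $\fL^r$.

Hence the $c_b(\eta)$ are small. The determinant of $r$ vectors from $U$,
divided by that of $H_1,\ldots,H_r$, is a determinant of such coefficients.
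As $\dim\mathcal D'$ is bounded, we obtain
\begin{equation}
-\sum_vn_v\min_{G\in\mathcal D'}v(G(\eta))=O(\lambda).
\label{hD}
\end{equation}

\emph{Step 2: the bad places.} We now work with the places of $\fF(\eta)$.
Call $v$ \emph{bad} if it lies over the hyperplane at infinity, is ramified
over $\fF$, is a zero or pole of some $\eta_l$, or is a pole of a coefficient
of $\vartheta_1,\ldots,\vartheta_e$. Let $\varepsilon_v-1\ge0$ be the largest
pole order of these coefficients at $v$. We claim that
\begin{equation}
\sum_{v\text{ bad}}n_v\varepsilon_v=O(\lambda).
\label{bad}
\end{equation}
Nonzero values of $v$ have absolute value at least $1/[\fL:\fF]$. So the zeros
and poles of a nonzero small element have total weight $O(\lambda)$. The
places at infinity have total weight $1=O(\lambda)$. If $\Pi_l$ is the monic
minimal polynomial of $\eta_l$, then by Hensel's lemma a ramified place is a
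pole of a coefficient of some $\Pi_l$ or a zero of some $\Pi_l'(\eta_l)$.
These elements are small, and \eqref{bad} follows.

We use two standard local facts. At an unramified place not at infinity,
$\partial_k$ preserves the valuation ring. At every place,
$v(\partial_kf)\ge v(f)-1$. For the latter, note that in residue
characteristic zero a finite extension of complete fields is an unramified
extension followed by the extraction of a root of a uniformizer, and that both
steps preserve the inequality. Thus $v(\vartheta_if)\ge v(f)-\varepsilon_v$
for $i\le e$. In the rest of this proof, $\theta_i$ denotes
$y_i\partial/\partial y_i$, so that
$\vartheta_i(G(\eta))=(\theta_iG)(\eta)$.

\emph{Step 3: comparison with monomials.} Put
$\omega_v=(v(\eta_1),\ldots,v(\eta_e))$. Suppose first that $v$ is not bad, so
that $\omega_v=0$. We claim that $v(G(\eta))=0$ for some $G\in\mathcal D'$.
Otherwise the prime ideal $\mathfrak p=\{G\in\cz[y^{\pm1}]:v(G(\eta))>0\}$
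contains $\mathcal D'$, which has no common factor. So its variety has
codimension at least two. By generic smoothness there are $G,H\in\mathfrak p$
and indices $i,l$ with
$$\theta_iG\,\theta_lH-\theta_lG\,\theta_iH\notin\mathfrak p.$$
But let $\pi$ be a uniformizer at $v$. The $\vartheta_i$ with $i\le e$
preserve the valuation ring, and $\pi$ divides $G(\eta)$ and $H(\eta)$. Hence
the vectors $(\vartheta_i(G(\eta)))_{i\le e}$ and
$(\vartheta_i(H(\eta)))_{i\le e}$ are both multiples of
$(\vartheta_i\pi)_{i\le e}$ modulo $\pi$. This is a contradiction.

Now let $v$ be bad. By Lemma~\ref{mult} and the Nullstellensatz, the
polynomials $\theta^\gamma G_{\omega_v}$ with $G\in\mathcal D'$ and
$|\gamma|\le\rho$ generate the unit ideal of $\cz[y^{\pm1}]$. So one of them
is nonzero at the vector of leading coefficients of $\eta$ at $v$. For this
$G$ and $\gamma$,
$$\min_{q\in\Gamma'}\langle\omega_v,q\rangle
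=v\bigl((\theta^\gamma G)(\eta)\bigr)\ge v(G(\eta))-\rho\varepsilon_v.$$
Summing over all places and using \eqref{hD} and \eqref{bad}, we get
$$-\sum_vn_v\min_{q\in\Gamma'}\langle\omega_v,q\rangle=O(\lambda).$$
For any two vertices $q,q'$ of $\Gamma'$, the left side is at least
$h(\eta^q:\eta^{q'})=\|q-q'\|$. By \eqref{reduced}, the last coordinate of
$q-q'$ is bounded.
\end{proof}

\section{Detecting the progressions}

It remains to understand the common factor $g$, which need not be of bounded
degree. In Prony's case it is $\prod_{j\le m}(y-z_j)^2$. We first show that,
as in this example, it is made up of contributions from individual points.

Put $t=y_e$, $\fK=\cz(y_1,\ldots,y_{e-1})$ and $\Lambda=\fK[t^{\pm1}]$, a
principal ideal domain. Let $E_I\subset\Lambda^r$ be the submodule generated
by $U_I$, and put $E=E_{[m]}$. By the Smith normal form and Gauss's lemma,
$\dim_\fK(\Lambda^r/E_I)$ is the width of the support of $g_I$. Every
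permutation of $z_1,\ldots,z_{m+2}$ is induced by a field automorphism of
$\cz$. So this number depends only on $|I|$, and we denote it by $\nu(|I|)$.
Let $w_i$ be the width of $R_i$, and $w=\sum_iw_i$ that of $\Gamma$. Then
\begin{equation}
\nu(0)=0,\qquad\nu(k)\le w\quad(k\le m+2),\qquad w-\nu(m)\le C_1,
\label{nu}
\end{equation}
the last inequality being Lemma~\ref{width}.

\begin{lemma}\label{local}
We have $\nu(1)\le C_1$ and $E=E_{\{1\}}\cap\cdots\cap E_{\{m\}}$.
\end{lemma}

\begin{proof}
By \eqref{indep} we have $E_{I\cap J}=E_I+E_J$, and clearly
$E_{I\cup J}\subset E_I\cap E_J$. So the increments of $\nu$ are
nondecreasing. By \eqref{nu}, $\nu(m+1)-\nu(m)\le C_1$. Hence $\nu(1)\le C_1$
and
$$\nu(m+2)\le w\le\nu(m)+C_1\le C_1(m+1).$$

Let $b$ be an irreducible factor of $g$ whose support has positive width,
scaled so that one coefficient is $1$. Its coefficients are algebraic over
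$\qz(z_1,\ldots,z_m)$. As the points are generic, there is a smallest set
$I(b)\subset[m]$ such that they are algebraic over $\qz(z_j:j\in I(b))$. Now
$b$ divides $g_{[m+2]}$, and so do its images under all automorphisms of $\cz$
that permute the $m+2$ points. Therefore
$$\binom{m+2}{|I(b)|}\le\nu(m+2)\le C_1(m+1).$$
Since $|I(b)|\le m$ and $m$ is large, this forces $|I(b)|\le1$. Choose
$j\in[m]$ with $I(b)\subset\{j\}$, and let $\fE$ be the algebraic closure of
$\qz(z_j)$.

Let $k$ be the multiplicity of $b$ in $g_{\{j\}}$. Lemma~\ref{mult} gives
$k\le\rho$. Choose $r$ vectors in $U_{\{j\}}$, defined over $\fE$, whose
determinant is not divisible by $b^{k+1}$. It has order exactly $k$ at some
zero $y_0$ of $b$ with coordinates in $\fE$. Apply Lemma~\ref{gp} to the map
that records the $1$-jet of $P$ at $z_j$ and the $\rho$-jets of all $P^{(i)}$
at $y_0$. It lets us replace the $r$ vectors by elements of $U$ with the same
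jets. The new determinant still has order $k$ at $y_0$, so $b^{k+1}$ does not
divide $g$.

Thus the modules $E\subset E_{\{j\}}$ agree after localization at $b$. At the
primes of $\Lambda$ that do not divide $g$, the module $E$ agrees with
$\Lambda^r$. This proves the second assertion.
\end{proof}

Let $B\subset\Lambda^r$ be the $\fK$-space of vectors whose $i$-th entry
involves only powers of $t$ between the smallest and the largest last
coordinate of $R_i$. Then
\begin{equation}
\dim_\fK(B\cap E)\le C_2:=C_1+r.
\label{sections}
\end{equation}
To see this, regard $B$ as the space of sections of
$\bigoplus_i\mathcal O(w_i)$ on the projective line over $\fK$. Then $B\cap E$
is the space of sections of a subsheaf of rank $r$ and degree $w-\nu(m)$. This
subsheaf is a sum of line bundles. Their degrees are nonnegative, because the
sections in $U$ span the generic fibre. So $\dim_\fK(B\cap E)=w-\nu(m)+r$.

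Let $E_*\subset\Lambda^r$ be generated by the polynomials in $\cz[R]$ that are
singular at $(1,\ldots,1)$. The substitution $P(z)\mapsto P(z_jz)$ takes
$E_{\{j\}}$ to $E_*$. So the $\Lambda$-module $\mathcal Q=\Lambda^r/E_*$ has
dimension $\nu(1)\le C_1$ over $\fK$. For $s\in R+M$, let
$\psi(s)\in\mathcal Q$ be the class of $z^s$. Lemma~\ref{local} says that, for
complex coefficients $c_s$,
\begin{equation}
\sum_sc_sz^s\in E\quad\Longleftrightarrow\quad
\sum_sc_sz_j^s\,\psi(s)=0\ \text{ for }j=1,\ldots,m.
\label{test}
\end{equation}
The map $\cz[R]\to\mathcal Q$ depends only on the $1$-jet at $(1,\ldots,1)$.
Hence there is an affine map $\ell:\zz^d\to\mathcal Q$ with $\psi=\ell$ on
$R$. In particular, $\psi(R)$ spans a space of dimension at most $d+1$ over
$\cz$. On the other hand, $\psi(s+q)=y^q\psi(s)$ for $q\in M$. So on each
layer $\psi$ is both affine and exponential, and this is what restricts $R$.

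\begin{proof}[Proof of Proposition~\ref{descent}(a)]
Let $e\ge2$, and let $\mathcal Q=\bigoplus_b\mathcal Q_b$ be the primary
decomposition. For each prime $b$ that occurs, $\Lambda/b$ is a finite
extension of $\fK$. Extend to it the lexicographic valuation of $\fK$, which
assigns to each monomial its exponent. The extension has values in
$\qz^{e-1}$. The $q\in M$ for which $y^q$ has value zero form a lattice of
rank one, whose nonzero vectors have nonzero last coordinate. We call it the
\emph{direction} of $b$.

Say that layer $i$ \emph{sees} $b$ if $\psi(s_i)$ has a nonzero component in
$\mathcal Q_b$. The cyclic module generated by this component maps onto
$\Lambda/b$. So the classes of the $y^q$, $q\in R_i$, in $\Lambda/b$ span at
most $d+1$ dimensions over $\cz$. Elements with different values are linearly
independent over $\cz$. Therefore a layer that sees $b$ lies on at most $d+1$
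lines in the direction of $b$. In particular, a layer that sees two different
directions has at most $(d+1)^2$ points.

We choose a set $\mathcal P$ of primes, and let $R''$ be the union of the
layers that see no prime in $\mathcal P$. There are two cases.
\begin{itemize}
\item Some layer sees no prime. Let $\mathcal P$ consist of all primes. If
layer $i$ belongs to $R''$, then $z^{s_i}\in E$ by \eqref{test}, and so
$w_i+1\le C_2$ by \eqref{sections}. Thus $R''$ is nonempty and is covered by
$rC_2$ translates of the span of $p_1,\ldots,p_{e-1}$.
\item Every layer sees a prime. A largest layer has at least $m/r>(d+1)^2$
points, so it sees only one direction. Let $\mathcal P$ consist of the primes
with any other direction. Then $R''$ is nonempty and is covered by $r(d+1)$
parallel lines.
\end{itemize}
It remains to show that $R''$ is tight. Let $\psi'$ be the component of $\psi$
in $\bigoplus_{b\in\mathcal P}\mathcal Q_b$, and let $a'$ be the dimension
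over $\cz$ of the span of $\psi'(R)$. Since $\psi'$ is affine on $R$ and
vanishes on $R''$,
\begin{equation}
\dim R''\le\dim R-a'.
\label{dimdrop}
\end{equation}
Let $R'$ be the union of the layers outside $R''$ that see only primes in
$\mathcal P$. A layer in neither $R'$ nor $R''$ sees two directions, so
$|R|\le|R'|+|R''|+r(d+1)^2$.

On $R'$ we have $\psi=\psi'$. By \eqref{test}, the space $\cz[R']\cap E$ has
dimension at least $|R'|-a'm$ over $\cz$. Group the points of $R'$ by layer
and last coordinate, and order the groups. Each group has at most $d+1$
points. By Gaussian elimination, $\cz[R']\cap E$ contains at least
$(|R'|-a'm)/(d+1)$ elements whose first nonzero coefficients lie in different
groups. These elements are linearly independent over $\fK$ and lie in $B$. So
\eqref{sections} gives $|R'|\le a'm+(d+1)C_2$. With \eqref{indep} and
\eqref{dimdrop} we conclude that
$$|R''|\ge(\dim R+1-a')m-O(1)\ge(\dim R''+1)m-O(1).$$
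As $m=n-O(1)$, the set $R''$ is $\tau'$-tight for a bounded $\tau'$.
\end{proof}

For the last step we use Schmidt's uniform version of the
Skolem--Mahler--Lech theorem \cite{Schmidt}: the set of zeros in $\zz$ of a
complex linear recurrence sequence is a union of single numbers and full
residue classes, whose total number is bounded in terms of the order of the
recurrence alone.

\begin{proof}[Proof of Proposition~\ref{descent}(b)]
Here $e=1$ and $\fK=\cz$. The set $R$ is tight by \eqref{indep}. Let
$\widetilde R\supset R$ consist of the lattice points $s$ of the $r$ parallel
segments $s_i+\operatorname{conv}R_i$ at which $\psi(s)=\ell(s)$. Then
$\dim\widetilde R=\dim R$. By \eqref{test}, every polynomial in
$\cz[\widetilde R]$ that is singular at $z_1,\ldots,z_m$ lies in $B\cap E$. So
\eqref{sections} and \eqref{indep} give
$$|\widetilde R|\le(\dim R+1)m+C_2\le|R|+C_2.$$
On the $i$-th segment, $\widetilde R$ is the zero set of
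$$k\mapsto t^k\psi(s_i)-\ell(s_i+kp_1)\in\mathcal Q.$$
This sequence has at most $C_1$ coordinates, each a linear recurrence sequence
of order at most $C_1+2$. By Schmidt's theorem, $\widetilde R$ is a union of
boundedly many parallel progressions. This remains true after deleting at most
$C_2$ points.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Illustration}

We first look at two minimal sets with $\mu(S)=1$. They show that the form of
Theorem~\ref{main} cannot be simplified much. Let
$\mathbf e_1,\ldots,\mathbf e_d$ be the unit vectors.

The scheme of \cite{CL} with lacunary shifted samples is
$$S=\{k\mathbf e_1:0\le k<2n\}\cup
\{3^k\mathbf e_1+\mathbf e_i:1\le k\le n,\ 2\le i\le d\}.$$
A progression in $S$ that does not lie on the first axis has at most two
points. So boundedly many progressions cover only $2n+O(1)$ samples, and the
theorem cannot be extended to all of $S$.

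Next let $n=dl$ with $l\ge2$, and put
$$Z=\{k\mathbf e_1:0\le k<l\}+\{0,\mathbf e_2,\ldots,\mathbf e_d\},\qquad
S=Z+Z+\{0,\mathbf e_1\}.$$
This set consists of $\binom{d+1}2$ parallel progressions of length $2l$, so
$|S|=(d+1)n$. For generic nodes the square matrix $V=(z_j^s)_{s\in Z,\,j\le n}$
is invertible, and the samples give
\begin{align*}
H_0&=(F_{s+s'})_{s,s'\in Z}=V\operatorname{diag}(\alpha_j)V^T,\\
H_1&=(F_{s+s'+\mathbf e_1})_{s,s'\in Z}
=V\operatorname{diag}(\alpha_jz_{j1})V^T.
\end{align*}
As in the matrix pencil method, the eigenvectors of $H_1H_0^{-1}$ are the
columns of $V$, and they determine the sum. The longest progression in $S$ has
length $2n/d$. So one cannot insist on a single line with $2n$ samples, and
$c(d,1)\le2/d$.

We now turn to the effect of one additional sample. We use the standard fact
that $\sum_jq_j(s)z_j^s$, with distinct $z_j\in T$ and polynomials $q_j$ that
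are not all zero, does not vanish identically on $\zz^d$.

\begin{proof}[Proof of Theorem~\ref{plusone}]
Let $f(s)=\sum_j\alpha_jz_j^s$ have algebraically independent parameters.
Start with the points $0,\mathbf e_1,\ldots,\mathbf e_d$, whose rows in the
Jacobian of \eqref{samples} are independent. While fewer than $(d+1)n$ points
have been chosen, some nonzero function $\sum_j\ell_j(s)z_j^s$ with affine
$\ell_j$ vanishes at all of them. Since $d\ge2$, the lines through two chosen
points lie in a hypersurface. The function is nonzero at some lattice point
off this hypersurface, and adding that point increases the rank of the
Jacobian. We end with a minimal set $S$ without three collinear points.

Let $f_1,\ldots,f_k$ be the other $n$-term sums that agree with $f$ on $S$. We
claim that $f-f_i$ does not vanish identically on $q\zz^d$ for any $q\ge1$.
Otherwise $f_i(s)=\sum_j\alpha_j(\epsilon_jz_j)^s$ for some vectors
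$\epsilon_j$ of roots of unity. Evaluating at
$\mathbf e_1,\ldots,\mathbf e_d$ and using the algebraic independence, we get
$\epsilon_j=(1,\ldots,1)$ for all $j$, so $f_i=f$.

Choose $q$ so that the $q$-th powers of the nodes of $f,f_1,\ldots,f_k$
generate a torsion-free group. The exponential sums with nodes in this group
form an integral domain, so $\prod_i(f-f_i)$ is not identically zero. Hence it
is nonzero at a lattice point $s$ that lies on no line through two points of
$S$. The samples on $S\cup\{s\}$ determine $f$. The parameters of the sums
that they determine form a constructible set defined over $\qz$. It contains
the parameters of $f$, so it contains a dense Zariski open set.
\end{proof}

The bound on the diameter can also fail with one additional sample. For
$k\ge9$ divisible by $3$, the triangle $\{s\in\zz_{\ge0}^2:s_1+s_2\le k\}$ has
$3n+1$ points for some $n$ and diameter $O(\sqrt n)$. By \cite{COV} it
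determines a generic $n$-term sum.

Finally we apply Theorem~\ref{main} to the problem of \cite{AGMO}. A Waring
decomposition with $n$ terms of forms $G_1,\ldots,G_r$ of degrees
$a_1,\ldots,a_r\ge1$ in $e+1$ variables is an expression
$G_i=\sum_{j=1}^nc_{ij}l_j^{a_i}$ with common linear forms $l_j$.
Decompositions are counted up to order and rescaling. The degrees are called
\emph{perfect} if $\sum_i\binom{a_i+e}e=(e+r)n$ for an integer $n$.

\begin{corollary}
Fix $e\ge2$, $r\ge1$ and $D\ge1$. There are only finitely many perfect degree
vectors $(a_1,\ldots,a_r)$ for which general forms have at least one and at
most $D$ Waring decompositions with $n$ terms.
\end{corollary}

\begin{proof}
Let $v_1,\ldots,v_r$ be the origin and the unit vectors of $\zz^{r-1}$. Up to
multinomial factors, the coefficients of the forms are the samples
\eqref{samples} in dimension $d=e+r-1$ on
$$S=\bigcup_{i=1}^r\{s\in\zz_{\ge0}^e:s_1+\cdots+s_e\le a_i\}\times\{v_i\}.$$
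By a dimension count, the decompositions of general forms have no vanishing
$c_{ij}$ and no vanishing coefficient in any $l_j$. So $S$ is minimal and
$\mu(S)\le D$. With $a=\max a_i$, a line contains at most $a+1$ points of $S$,
while $n\ge\binom{a+2}2/(e+r)$. Theorem~\ref{main} gives $a+1\ge cn$, which
bounds $a$.
\end{proof}

\section{Conclusion}

Prony in one variable, and Cuyt and Lee in several, reach the minimal number
of samples by means of equidistant samples on a line. We have shown that, for
a fixed set of lattice points and generic complex parameters, no method can
reach it without long equidistant runs, even if a bounded number of spurious
solutions is accepted. For $d\ge2$, one further sample removes this
constraint.

Our constants $C(d,D)$ are very large, and we have not tried to optimize them.
The theorem does not cover sampling sets that lie in no lattice, nor nodes
restricted to the unit torus. It also does not describe the samples outside
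the subspace $A$. We do not know whether these must always be arranged, up to
boundedly many points, in successive shifted layers of $n$ samples each, as
they are in \cite{CL}.

\end{document}
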